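# A Short Proof of Generalization Bounds for Kolmogorov-Arnold Networks (KANs) without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. [2025] bound the generalization error of Kolmogorov-Arnold Networks (KANs) by their *Lipschitz complexity*. Their proof combines Maurey sparsification, an induction on layer-wise covers and Dudley's entropy integral. We give a shorter proof that constructs no cover. We delete the neurons with small weights and add Gaussian noise to the others, with variance roughly proportional to their norms. A variance computation bounds the change in the output, a Gaussian divergence bounds the information retained, and a telescoping sum over noise levels finishes the proof. The resulting bound is also stronger: a plain sum over layers replaces the $\ell_{2/3}$-sum, and the number of activations disappears from the logarithm. We also identify two corrections that the printed complexity needs when the bound is read uniformly over the weights.

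## 1 Introduction

A KAN [Liu et al., 2025] alternates linear maps with a family of univariate activations. Li et al. [2025, Theorem 4.5] control its generalization error by a product of layer-wise Lipschitz constants and an $\ell_{2/3}$-sum of group norms of the weights. The width and the number of activations enter only through a logarithm.

Existing proofs of such bounds follow Bartlett et al. [2017]. They rescale each layer by its input features, cover its outputs using Maurey's lemma, compose the covers by induction, and optimize the radii. An entropy integral then converts the cover into a Rademacher bound. Perturbing the weights with Gaussian noise is more direct, but the isotropic noise of Neyshabur et al. [2018] costs a polynomial factor in the width.

In this paper, we remove that cost by giving each neuron its own noise level. For every accuracy $\delta$, we obtain a random network that approximates the given one within $\delta$ and has divergence $\mathcal O(\delta^{-2})$ from a fixed distribution. Halving $\delta$ then adds only a fixed amount to the correlation with random signs, which proves the theorem.

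The statement needs some care. As printed, it fixes the weights before the sample is drawn, and in that form it follows from Hoeffding's inequality. Its substance, and the aim of the original proof, is a bound that holds simultaneously over a norm-bounded class. We prove this uniform bound for all Lipschitz activations and all norm budgets. It implies the printed formula when the activations vanish at zero and the spectral budgets are at least one. If either condition is dropped, the uniform version of the printed formula is false.

**Contributions.**

- **A Shorter Proof:** One perturbation replaces the whole covering argument. The only results of learning theory that we quote are symmetrization and McDiarmid's inequality.
- **A Smaller Complexity:** If layer $l$ contributes $A_l$, our bound scales with $\sum_l A_l$ instead of $(\sum_l A_l^{2/3})^{3/2}$. For $L$ comparable layers, this saves a factor of order $\sqrt L$.
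- **Both Forms of the Bound:** We recover the explicit inequality of Li et al. with smaller constants. A separate refinement shows that their $\mathcal O(\cdot)$ form holds without a hidden logarithm of the sample size.

## 2 Related Works

### 2.1 Generalization of Deep Models

Bartlett et al. [2017] proved the corresponding bound for multilayer perceptrons (MLPs) and asked for a Rademacher proof that avoids covering numbers. The chain rule of Maurer [2014] avoids them, but relies on majorizing measures and loses a constant factor at every layer. The closest argument to ours is the weight perturbation of Neyshabur et al. [2018]. Nagarajan and Kolter [2019] also analyze such noise one layer at a time.

Our general tools are known. Lemma A.1 is the Donsker-Varadhan argument underlying PAC-Bayes and mutual information bounds [McAllester, 1999, Russo and Zou, 2016, Xu and Raginsky, 2017]. Audibert and Bousquet [2007] and Asadi et al. [2018] combined such bounds with chaining, and our telescoping sum is a variant of the stochastic chaining of Zhou et al. [2022]. Unbiased random estimates of layers appear in Daniely and Granot [2019]. Shamir [2026] accumulates their squared errors across layers to build covers under Frobenius constraints, obtaining a width-free bound at a slower rate. Our count of integer vectors is the one used in Maurey's method [Pisier, 1981].

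What we add is the perturbation of Lemma 4.1. To our knowledge, the resulting proof and the plain sum over layers for this class are new.

### 2.2 Kolmogorov-Arnold Networks (KANs)

Zhang and Zhou [2024] adapted the covering argument to KANs with entrywise $\ell_1$ constraints. Li et al. [2025] treated the group norm studied here and used the bound to design regularized networks. We revisit their generalization theorem only.

## 3 Notations and Preliminaries

Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample, and let $X$ have columns $x_1,\dots,x_n$. For a loss $\mathcal L$, write
$$R(F)=\mathbb E\,\mathcal L(F(x),y),\qquad \hat R(F)=\frac1n\sum_{i=1}^n\mathcal L(F(x_i),y_i).$$

**Norms.** We use $\|\cdot\|_2$ for the Euclidean and Frobenius norms and $\|\cdot\|_\sigma$ for the spectral norm. If $W$ has rows $w_i$, then $\|W\|_{2,1}=\sum_i\|w_i\|_2$.

**Divergence.** Logarithms are natural, and $\mathrm{KL}(Q\|P)=\int\log(dQ/dP)\,dQ$. A random variable in the first argument stands for its law. We use three elementary facts:

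- The divergence is additive over product measures.
- If $P\ge\pi P'$ for a probability measure $P'$ and $\pi>0$, then $\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q\|P')+\log(1/\pi)$.
- For $v>0$, $\mathrm{KL}(N(w,vI)\|N(0,vI))=\|w\|_2^2/(2v)$.

## 4 Generalization Analysis

We first write KANs in matrix form and state the assumptions. We then perturb one layer, perturb the whole network, and derive the bound.

### 4.1 Reformulation of KANs

Given activations $\sigma_1,\dots,\sigma_G$ and $z\in\mathbb R^d$, put $\Sigma(z)=(\sigma_k(z_j))_{j,k}\in\mathbb R^{dG}$. On matrices, $\Sigma$ acts column by column. We flatten each weight tensor into a matrix $W_l\in\mathbb R^{d_l\times d_{l-1}G}$ with one row per output neuron. The tensor norm $\|\mathbf W_l^T\|_{2,2,1}$ of Li et al. is then $\|W_l\|_{2,1}$.

**Definition 4.1 (Norm-Bounded KANs).** The KAN with weights $\mathcal W=(W_1,\dots,W_L)$ is
$$F_{\mathcal W}=W_L\circ\Sigma\circ\cdots\circ W_1\circ\Sigma .$$
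For fixed budgets $a_l,c_l>0$, let
$$\mathcal B=\{\mathcal W:\ \|W_l\|_\sigma\le c_l\text{ and }\|W_l\|_{2,1}\le a_l\text{ for all }l\}.$$
We write $\tilde d=\max_{0\le l\le L}d_l$ and $\kappa=1+\log(\tilde d+1)$.

### 4.2 Assumptions

**Assumption 1 (Activations).** For some $C>0$, $\big(\sum_k\|\sigma_k\|_{\rm Lip}^2\big)^{1/2}\le C$.

It follows that $\Sigma$ is $C$-Lipschitz for $\|\cdot\|_2$.

**Assumption 2 (Loss).** The loss takes values in $[0,M]$, and $\mathcal L(\cdot,y)$ is $\rho(y)$-Lipschitz on $\mathbb R^{d_L}$. We write $\rho=\max_i\rho(y_i)$.

A loss given only on a subset of $\mathbb R^{d_L}$ extends to the whole space with the same range bound and Lipschitz constants.

### 4.3 Generalization Bounds for KANs

The first lemma contains the main idea.

**Lemma 4.1 (Single-Layer Perturbation).** *Fix $a,\theta>0$. Let $W\in\mathbb R^{d\times D}$ have rows $w_i$ and satisfy $\|W\|_{2,1}\le a$. Put $m_i=\lfloor\|w_i\|_2/\theta\rfloor$, and let $\widetilde W$ have independent rows*
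$$\tilde w_i=0\ \text{ if }m_i=0,\qquad \tilde w_i\sim N(w_i,\theta^2m_iI)\ \text{ if }m_i\ge1 .$$

*(a) For all $H,H'\in\mathbb R^{D\times n}$ with $\|H\|_2,\|H'\|_2\le b$,*
$$\mathbb E\|\widetilde WH'-WH\|_2^2\le\|W\|_\sigma^2\|H'-H\|_2^2+\theta ab^2 .$$

*(b) There is a distribution $P$, not depending on $W$, such that*
$$\mathrm{KL}(\widetilde W\|P)\le(1+\log(d+1))\,a/\theta .$$

The proof is in Appendix B.1. To iterate the lemma, we need bounds on the features. Set
$$\beta=\Big(n\tilde d\sum_k\sigma_k(0)^2\Big)^{1/2},\qquad b_1=C\|X\|_2+\beta,\qquad b_{l+1}=Cc_lb_l+\beta .$$
At every layer, $\|\Sigma(Z)\|_2\le C\|Z\|_2+\beta$. Hence, for $\mathcal W\in\mathcal B$, the outputs $X_0=X$ and $X_l=W_l\Sigma(X_{l-1})$ satisfy
$$\|\Sigma(X_{l-1})\|_2\le b_l. \tag{1}$$
Any other positive numbers satisfying (1) throughout $\mathcal B$ would serve equally well in Lemma 4.2 and Theorem 4.3.

**Definition 4.2 (Additive Complexity).** Let $\lambda_l=\prod_{j>l}Cc_j$ and $A_l=a_lb_l\lambda_l$. Define
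$$\Lambda=\sum_{l=1}^LA_l,\qquad \Lambda_*=\Big(\sum_{l=1}^LA_l^{2/3}\Big)^{3/2}.$$

**Remark on Additive Complexity.** The covering argument leads to $\Lambda_*$. We always have $\Lambda\le\Lambda_*$, and $\Lambda_*=\sqrt L\,\Lambda$ when the $A_l$ are equal. If every $\sigma_k(0)=0$, then
$$A_l=\|X\|_2\,C^L\Big(\prod_{j=1}^Lc_j\Big)\frac{a_l}{c_l}. \tag{2}$$

Perturbed weights may violate (1), so we enforce it by projection. Fix $S$, and let $\Sigma_l(Z)$ be the projection of $\Sigma(Z)$ onto the ball $\{\|\cdot\|_2\le b_l\}$. This map is still $C$-Lipschitz. For arbitrary weights $\mathcal W$, run the recursion $X_l=W_l\Sigma_l(X_{l-1})$. Let $f(\mathcal W)\in[0,M]^n$ list the losses of the columns of $X_L$ against $y_1,\dots,y_n$. On $\mathcal B$ the projections do nothing, so there $f(\mathcal W)_i=\mathcal L(F_{\mathcal W}(x_i),y_i)$.

**Lemma 4.2 (Full-Network Perturbation).** *Fix $S$ with $\rho\Lambda>0$, and let $\delta>0$. There is a distribution $P_\delta$ such that every $\mathcal W\in\mathcal B$ has a random perturbation $\widetilde{\mathcal W}$ with*
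$$\mathbb E\|f(\widetilde{\mathcal W})-f(\mathcal W)\|_2^2\le\delta^2,\qquad \mathrm{KL}(\widetilde{\mathcal W}\|P_\delta)\le\frac{\kappa\rho^2\Lambda^2}{\delta^2}.$$

The proof is in Appendix B.2. The product of these two bounds does not depend on $\delta$, so every dyadic scale has the same cost.

**Theorem 4.3 (Generalization Bounds for KANs).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\epsilon$. For all $\mathcal W\in\mathcal B$ and all positive $\zeta\ge\kappa\rho^2\Lambda^2$,*
$$R(F_{\mathcal W})-\hat R(F_{\mathcal W})\le\frac{32\sqrt\zeta}{n}\Big(\log\frac{nM}{3\sqrt\zeta}\vee1\Big)+M\sqrt{\frac{2\log(1/\epsilon)}{n}}. \tag{3}$$

The proof is in Appendix B.3. For comparison with Li et al., write their Lipschitz complexity, evaluated at the budgets, as
$$R_{\mathcal B}=C^L\Big(\prod_lc_l\Big)\Big(\sum_la_l^{2/3}\Big)^{3/2},$$
and put $\zeta_0=\rho^2\|X\|_2^2R_{\mathcal B}^2\log(2\tilde d^2G)$.

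**Corollary 4.4 (Bounds in Lipschitz Complexity).** *Suppose also that every $\sigma_k(0)=0$ and every $c_l\ge1$. With probability at least $1-\epsilon$, all $\mathcal W\in\mathcal B$ satisfy*
$$R(F_{\mathcal W})-\hat R(F_{\mathcal W})\le\frac{64\sqrt{\zeta_0}}{n}\Big(\log\frac{nM}{3\sqrt{\zeta_0}}\vee1\Big)+M\sqrt{\frac{2\log(1/\epsilon)}{n}}, \tag{4}$$
*where the first term is zero if $\zeta_0=0$. On the same event, with an absolute implied constant,*
$$R(F_{\mathcal W})-\hat R(F_{\mathcal W})\le\mathcal O\Big(\frac{\rho\|X\|_2R_{\mathcal B}}{n}\log(2\tilde d^2G)\Big)+M\sqrt{\frac{2\log(1/\epsilon)}{n}}. \tag{5}$$

**Remark on Generalization Bounds.** Inequality (4) implies the explicit form of Theorem 4.5 in Appendix E.4 of Li et al., which has the constant $144$ and larger confidence terms. It follows from (3) by substitution (Appendix B.4). They obtain their $\mathcal O(\cdot)$ form by suppressing the logarithm of $n$. Inequality (5) shows that this logarithm can in fact be removed. Only (5) uses the additional estimate in Appendix B.5.

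**Remark on the Two Conditions.** For weights fixed in advance, neither condition is needed. Hoeffding's inequality bounds the gap by $M\sqrt{\log(1/\epsilon)/(2n)}$, which already gives the printed statement. For the uniform statement, Appendix B.6 shows that neither can be dropped. The expression $\|X\|_2R_{\mathcal B}$ omits both the offset $\beta$ and the denominators $c_l$ in (2). Theorem 4.3 includes them and needs neither condition.

## 5 Conclusion

Neuron-wise Gaussian noise gives a short proof of the generalization bound for KANs. The noise on retained neurons is centered, and deleted neurons occupy separate coordinates. Errors therefore add in squares across layers, which explains the improvement from $\Lambda_*$ to $\Lambda$. The argument uses only the Lipschitz constant of each feature map and the bound (1). It thus also applies to the LipKANs of Li et al. and to the MLPs of Bartlett et al. with zero reference matrices.

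# Supplementary Material

## A Auxiliary Lemmas

Both lemmas in this section are standard. Let $\xi$ be uniform on $\{-1,1\}^n$, and define the unnormalized Rademacher complexity
$$\mathfrak R_S=\mathbb E_\xi\max_{\mathcal W\in\mathcal B}\langle\xi,f(\mathcal W)\rangle .$$
The maximum exists because $\mathcal B$ is compact and $f$ is continuous.

**Lemma A.1.** *Given $\xi$, let $Y$ have law $Q_\xi$. Suppose that $\mathbb E_\xi\mathrm{KL}(Q_\xi\|P)\le K$ for a fixed distribution $P$. Then every bounded measurable map $u$ into $\mathbb R^n$ satisfies*
$$\mathbb E\langle\xi,u(Y)\rangle\le\sqrt{2K\,\mathbb E\|u(Y)\|_2^2}.$$

*Proof.* For $s>0$, put $T(\xi,z)=s\langle\xi,u(z)\rangle-s^2\|u(z)\|_2^2/2$. Since $\cosh t\le e^{t^2/2}$, we have $\mathbb E_\xi e^{T(\xi,z)}\le1$ for each $z$. With $q_\xi=dQ_\xi/dP$, Jensen's inequality gives
$$\mathbb E\,T(\xi,Y)-K\le\mathbb E\log\frac{e^{T(\xi,Y)}}{q_\xi(Y)}\le\log\int\mathbb E_\xi e^{T(\xi,z)}\,dP(z)\le0 .$$
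Divide by $s$ and optimize. ∎

**Lemma A.2.** *With probability at least $1-\epsilon$,*
$$\sup_{\mathcal W\in\mathcal B}\big(R(F_{\mathcal W})-\hat R(F_{\mathcal W})\big)\le\frac{2\mathfrak R_S}{n}+M\sqrt{\frac{2\log(1/\epsilon)}{n}}.$$

*Proof.* Let $\Phi(S)$ be the supremum minus $2\mathfrak R_S/n$. The symmetrization inequality states that $\mathbb E\Phi\le0$ [Mohri et al., 2018, proof of Theorem 3.3].

Replacing observation $i$ changes the supremum by at most $M/n$. It changes $\mathfrak R_S$ by at most $M/2$. Indeed, fix the other signs and let $U=\max_{\mathcal W}\sum_{j\ne i}\xi_jf(\mathcal W)_j$. The average over $\xi_i$ of the full maximum lies in $[U,U+M/2]$, whatever observation $i$ is.

Thus one observation changes $\Phi$ by at most $\gamma=2M/n$. McDiarmid's inequality [1989] gives $\Pr(\Phi-\mathbb E\Phi>t)\le e^{-2t^2/(n\gamma^2)}$, which proves the claim. ∎

## B Proof of Main Results

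### B.1 Proof of Lemma 4.1

(a) If $m_i=0$, then $\|w_i\|_2<\theta$, so row $i$ contributes
$$\|w_iH\|_2^2\le\theta\|w_i\|_2b^2 .$$
If $m_i\ge1$, the noise is centered and $\theta m_i\le\|w_i\|_2$. In expectation, row $i$ then contributes
$$\|w_i(H'-H)\|_2^2+\theta^2m_i\|H'\|_2^2\le\|w_i(H'-H)\|_2^2+\theta\|w_i\|_2b^2 .$$
The sum over rows is at most $\|W(H'-H)\|_2^2+\theta ab^2$, which gives (a).

(b) Let $k=\lfloor a/\theta\rfloor$. The vector $(m_i)$ has nonnegative integer entries with sum at most $k$. There are at most $(d+1)^k$ such vectors, since each is a sum of $k$ elements of $\{0,e_1,\dots,e_d\}$. For each such vector $m$, let $P_m$ be the law of a matrix with independent rows $N(0,\theta^2m_iI)$. Let $P$ be the uniform mixture of these laws. Comparing with the component that belongs to $W$ gives
$$\mathrm{KL}(\widetilde W\|P)\le k\log(d+1)+\sum_{i:\,m_i\ge1}\frac{\|w_i\|_2^2}{2\theta^2m_i}\le\frac a\theta\log(d+1)+\frac a\theta ,$$
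because $\|w_i\|_2\le2\theta m_i$ whenever $m_i\ge1$. ∎

### B.2 Proof of Lemma 4.2

Perturb the layers independently as in Lemma 4.1, with
$$\theta_l=\frac{t}{\lambda_lb_l},\qquad t=\frac{\delta^2}{\rho^2\Lambda}.$$
Let $\widetilde X_0=X$, $\widetilde X_l=\widetilde W_l\Sigma_l(\widetilde X_{l-1})$ and $\Delta_l=\mathbb E\|\widetilde X_l-X_l\|_2^2$. Condition on the earlier layers, and apply part (a) with $H'=\Sigma_l(\widetilde X_{l-1})$ and $H=\Sigma_l(X_{l-1})$. This gives
$$\Delta_l\le(Cc_l)^2\Delta_{l-1}+\theta_la_lb_l^2 .$$
Since $\Delta_0=0$,
$$\mathbb E\|f(\widetilde{\mathcal W})-f(\mathcal W)\|_2^2\le\rho^2\Delta_L\le\rho^2\sum_l\lambda_l^2\theta_la_lb_l^2=\rho^2t\Lambda=\delta^2 .$$
Let $P_\delta$ be the product of the distributions from part (b). Then
$$\mathrm{KL}(\widetilde{\mathcal W}\|P_\delta)\le\kappa\sum_l\frac{a_l}{\theta_l}=\frac{\kappa\Lambda}{t}=\frac{\kappa\rho^2\Lambda^2}{\delta^2}.$$
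∎

### B.3 Proof of Theorem 4.3

Fix $S$ and $\zeta$, and put $h=\log(nM/(3\sqrt\zeta))\vee1$. By Lemma A.2, it suffices to show that $\mathfrak R_S\le16h\sqrt\zeta$. If $\rho\Lambda=0$, then $f$ is constant and $\mathfrak R_S=0$, so assume $\rho\Lambda>0$.

For each $\xi$, choose a maximizer $\mathcal W_\xi$ and put $f_*=f(\mathcal W_\xi)$. Let $\delta_j=2^{-j}M\sqrt n$. Given $\xi$, draw independent perturbations $\widetilde{\mathcal W}_1,\widetilde{\mathcal W}_2,\dots$ of $\mathcal W_\xi$ from Lemma 4.2, at accuracies $\delta_1,\delta_2,\dots$. Set $f_0=0$ and $f_j=f(\widetilde{\mathcal W}_j)$. Then $\mathbb E\|f_j-f_*\|_2^2\le\delta_j^2$ for all $j\ge0$, so
$$\mathbb E\|f_j-f_{j-1}\|_2^2\le9\delta_j^2 .$$

The increment $f_j-f_{j-1}$ is a function of $(\widetilde{\mathcal W}_j,\widetilde{\mathcal W}_{j-1})$. Given $\xi$, this pair has divergence at most $5\zeta/(4\delta_j^2)$ from $P_{\delta_j}\otimes P_{\delta_{j-1}}$. For $j=1$, omit the second component. Lemma A.1 yields
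$$\mathbb E\langle\xi,f_j-f_{j-1}\rangle\le\sqrt{45\zeta/2}\le5\sqrt\zeta .$$
Summing the increments and applying Cauchy-Schwarz to the remainder, we obtain
$$\mathfrak R_S=\sum_{j=1}^J\mathbb E\langle\xi,f_j-f_{j-1}\rangle+\mathbb E\langle\xi,f_*-f_J\rangle\le5J\sqrt\zeta+2^{-J}nM .$$
Take $J=\lceil h/\log2\rceil\le5h/2$. The last term is at most $3\sqrt\zeta$, so $\mathfrak R_S\le16h\sqrt\zeta$. ∎

### B.4 Proof of Corollary 4.4

By (2) and $c_l\ge1$, we have $\Lambda\le\Lambda_*\le\|X\|_2R_{\mathcal B}$. Also $\kappa\le4\log(2\tilde d^2G)$. Taking $\zeta=4\zeta_0$ in (3) proves (4); if $\zeta_0=0$, let $\zeta\downarrow0$. Inequality (5) follows from Lemma A.2 and Proposition B.1 below. ∎

### B.5 Removing the Logarithm of the Sample Size

This refinement goes beyond what the original proof provides and is not used for (3) or (4). It keeps the same perturbations and compares them with a wider reference distribution.

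**Proposition B.1.** *Under Assumptions 1 and 2, $\mathfrak R_S=\mathcal O\big(\rho\Lambda_*\log(2\tilde d^2G)\big)$, with an absolute implied constant.*

*Proof.* Assume $\rho\Lambda>0$, and write $d=\tilde d$ and $D=dG$. Run the construction of Appendix B.3 with $\delta_j=2^{-j}\rho\Lambda$ and the deterministic starting point $f_0=f(0)$. This is valid because $\mathbb E\langle\xi,f_0\rangle=0$ and $\|f_*-f_0\|_2\le\rho a_Lb_L\le\delta_0$.

Let $w_{li}$ be row $i$ of layer $l$ of $\mathcal W_\xi$. Put $p_l=A_l/\Lambda$ and $r_{li}=\|w_{li}\|_2\lambda_lb_l/\Lambda$. Then $\sum_ir_{li}\le p_l$ and $\sum_lp_l=1$. At level $j$, we have $\|w_{li}\|_2/\theta_l=4^jr_{li}$.

*Reference distribution.* If $4^jp_l<1$, all rows of layer $l$ are deleted, and we use the point mass at zero. Otherwise, put $D_l=d_{l-1}G$ and use independent rows with law
$$\frac d{d+1}\Big[N(0,0)+\sum_{m\ge1}\frac{1}{d\,m(m+1)}\,N\big(0,\theta_l^2m(1+m/D_l)I\big)\Big].$$
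The prefactor costs at most $d\log(1+1/d)\le1$ in divergence for the whole layer.

For a retained row, let $z=4^jr_{li}$ and $m=\lfloor z\rfloor$. Since $z^2/m\le m+3$, its divergence from component $m$ is
$$\frac{D_l}2\log\Big(1+\frac m{D_l}\Big)+\frac12\Big(\frac{D_l+z^2/m}{1+m/D_l}-D_l\Big)\le\frac{\varphi(z)+3}2,$$
where $\varphi(z)=D\log(1+z/D)$. Here we used that this expression increases with both $z$ and $D$. Selecting the component costs a further $\log(d\,m(m+1))\le\log d+2\varphi(z)$. The total divergence at level $j$ is therefore at most
$$K_j=\sum_l\mathbf 1[4^jp_l\ge1]+2\kappa\sum_{l,i}\mathbf 1[4^jr_{li}\ge1]+3\sum_{l,i}\varphi(4^jr_{li}).$$

*Summation.* Put $k_j=4^{-j}\mathbb E_\xi K_j$ for $j\ge1$, and $k_0=0$. By Lemma A.1, increment $j$ contributes at most $3\rho\Lambda\sqrt{2k_j+k_{j-1}/2}$. The remainder tends to zero, so
$$\mathfrak R_S\le7\rho\Lambda\sum_{j\ge1}\sqrt{k_j}.$$
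Since $\sum_j4^{-j}\mathbf 1[4^jr\ge1]\le4r/3$ and $\varphi(z)\le z$, every $J\ge1$ satisfies
$$\sum_{j\le J}k_j\le4\kappa+3J. \tag{6}$$

For the tail, let $\Gamma=\Lambda_*/\Lambda\ge1$ and $V=dD\Gamma^2$. We have $\mathbf 1[z\ge1]\le z^{2/3}$ and $\varphi(z)\le D^{1/3}z^{2/3}$. Moreover, $\sum_ir_{li}^{2/3}\le d^{1/3}p_l^{2/3}$ by Hölder's inequality, and $\sum_lp_l^{2/3}=\Gamma^{2/3}$. Hence
$$k_j\le6\kappa\,(V4^{-j})^{1/3}. \tag{7}$$

Take $J=\lceil\log_4(2V)\rceil$. Use (6) and Cauchy-Schwarz for $j\le J$, and use (7) for $j>J$. This gives
$$\sum_j\sqrt{k_j}\le\sqrt{J(4\kappa+3J)}+\mathcal O(\sqrt\kappa)=\mathcal O(\log(2V)).$$
Finally, $\log(2V)=\log(2d^2G)+2\log\Gamma\le3\Gamma\log(2d^2G)$, and $\Lambda\Gamma=\Lambda_*$. ∎

### B.6 The Two Conditions Cannot Be Dropped

Take $L=G=d_0=d_1=1$, and let $y$ be uniform on $\{1,\dots,2n\}$. For integers $0\le v<4^n$, let $\mathcal L(v,y)$ be the $y$-th binary digit of $v$. Interpolate linearly between integers and extend constantly outside this range. Assumption 2 holds with $M=\rho=1$.

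For any sample, some $v$ has digit zero exactly at the observed labels. The constant predictor $v$ then has $\hat R=0$ and $R\ge1/2$. Each of the following classes contains that predictor on the support of the data.

1. **Nonzero offset.** Take $\sigma_1(z)=1+z$, inputs $x\equiv0$, and $a_1=c_1=4^n$. Then $\|X\|_2R_{\mathcal B}=0$.
2. **Small spectral budget.** Take $\sigma_1(z)=z$, inputs $x\equiv4^n/t$, and $a_1=c_1=t$. Then $\|X\|_2R_{\mathcal B}=\sqrt n\,4^nt$, which tends to zero with $t$.

In both cases, the printed complexity term is zero or arbitrarily small, and the confidence terms tend to zero as $n$ grows. The uniform gap nevertheless remains at least $1/2$.
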